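# Divergence of SARSA with Echo State Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Echo state networks (ESNs) give a reinforcement learning agent a memory while keeping its value function linear in the trained weights. Szita, Gyenes and Lőrincz stated that SARSA(λ) with an unambiguous ESN cannot diverge on a finite k-order Markov decision process (MDP). We give two examples that limit this guarantee.

In the first, ε-greedy SARSA(λ) diverges on an eight-state MDP, although the reservoir has spectral radius below one and norm arbitrarily close to one. This happens from an open set of initial weights, with high probability for small learning rates, and at the fastest possible order of growth. In the second, the reservoir is a typical large, sparse, random, contractive one with sufficiently many inputs. On a suitable episodic task, softmax SARSA(λ) with small polynomial learning rates diverges from zero weights with high probability. In continuing tasks, contraction and an exploration floor together do guarantee boundedness.

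## 1 Introduction

Reinforcement learning with function approximation can be unstable. On-policy learning with a linear approximator is usually regarded as the safe case: the weights may oscillate, but they are not expected to escape.

Szita, Gyenes and Lőrincz [1] proposed to carry this safety over to agents with memory. They feed the observations into an echo state network [2] and train its linear readout by SARSA(λ) [3]. Their Theorem 8 states that, on a finite k-order MDP, the values converge to a bounded region whenever the reservoir state determines the last k observations. The argument applies Gordon's theorem for finite MDPs [4] to the infinite set of reservoir states.

In this paper, we show that this passage to infinitely many states can fail. A reservoir can carry an arbitrarily faint echo, and the agent's actions can control its strength. Suppose that the echo predicts a reward which the other features cannot represent. Learning increases its weight. The improved policy then weakens the echo, the prediction error returns, and the weight increases again. We construct two situations in which this never stops.

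- **Contraction cannot be relaxed to any larger norm bound** (Theorem 9). For every fixed exploration rate, a five-neuron ESN with spectral radius below one and norm arbitrarily close to one diverges from an open set of initial weights, with high probability for small learning rates. Its values have order $\sqrt{\tau_t}$, where $\tau_t$ is the sum of the learning rates. No faster growth is possible (Lemma 1). This contradicts Theorem 8 of [1] as stated.
- **Contraction alone does not suffice** (Theorem 14). For a typical large, sparse, contractive reservoir with enough inputs, there is an episodic task on which softmax exploration leads from zero weights to values of order at least $\sqrt{\tau_t/\log\tau_t}$. This holds with high probability for small polynomial learning rates. The task depends on the reservoir, and one of its two actions becomes available only after k steps.

To locate the boundary, we also prove boundedness in continuing tasks when the reservoir is contractive and all action probabilities are bounded below (Proposition 4).

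## 2 Related Work

Gordon [4] proved convergence to a region for ε-greedy linear SARSA(0) on finite episodic MDPs, with the policy held fixed during each episode. Convergence to a point is known for exploring policies with a small Lipschitz constant [5, 6]. Finite-time bounds are known for projected weights under uniform ergodicity [7, 8]. Hart et al. [9] studied value approximation by ESNs for stationary ergodic inputs. Kara [10] proved convergence of linear policy evaluation for ergodic non-Markov processes.

The classical divergence examples use off-policy updates or nonlinear parameterizations [11, 12]. Fairbank and Alonso [13] report divergence of SARSA(λ) with unbounded states and actions. Asadi and Littman [14] exhibit non-convergence of tabular softmax SARSA. We know of no earlier proof of divergence for on-policy ε-greedy linear SARSA with bounded features and rewards.

The closest idea comes from adaptive filtering. Sethares et al. [15] showed that least mean squares weights can drift to infinity when a prescribed regressor decays slowly; see also [16]. In our examples, the environment is finite and time-homogeneous, and policy improvement itself produces the decay.

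It is known that spectral radius below one does not imply the echo state property [17]. Our energy estimate is of the kind used by Schapire and Warmuth [18], and our stopping arguments are standard in stochastic approximation [19].

## 3 A Short Reminder on ESNs

An ESN with $n$ neurons receives observations $x_t\in\{\pm1\}^m$ and updates its state by

$$u_t=\sigma(Fu_{t-1}+Gx_t),\qquad \sigma=\tanh. \tag{1}$$

As in [1], we take $n>m$, and the entries of $G$ lie in $\{0,\pm C\}$ with $C>\sqrt n$. The architecture of [1] requires that the spectral radius of $F$ be below one. We call the ESN *contractive* if its Euclidean operator norm satisfies $\|F\|<1$.

An ESN is *k-step unambiguous* if its state determines its last k inputs. This is the only hypothesis on the network in the statement of Theorem 8 of [1]. The condition $\|F\|<1$ appears in Lemma 5 of [1] as a means of obtaining unambiguity.

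## 4 SARSA(λ) with ESNs

The value of action $a$ is $Q(u,a)=H_au$. We regard the output matrix $H$ as a vector $\theta$, so that $Q(u_t,a_t)=\theta\cdot\phi_t$. Here $\phi_t$ has $u_t$ in row $a_t$ and zeros elsewhere. For $\gamma\in[0,1)$ and $\lambda\in[0,1]$, the algorithm starts from $z_{-1}=0$ and sets

$$z_t=\gamma\lambda z_{t-1}+\phi_t,\qquad \delta_t=r_{t+1}+\gamma\theta_t\cdot\phi_{t+1}-\theta_t\cdot\phi_t,\qquad \theta_{t+1}=\theta_t+\alpha_t\delta_tz_t. \tag{2}$$

The action $a_{t+1}$ is chosen using $\theta_t$. An *ε-greedy* agent chooses uniformly with probability ε and otherwise greedily, with a fixed rule for ties. A *softmax* agent chooses an available action with probability proportional to $\exp Q(u,a)$. Other fixed temperatures amount to rescaling the rewards and weights. In episodic tasks, terminal values are zero, and the reservoir and trace are reset to zero between episodes.

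Learning rates are deterministic, positive and non-increasing, with

$$\tau_t:=\sum_{i<t}\alpha_i\to\infty,\qquad |\alpha|^2:=\sum_t\alpha_t^2<\infty .$$

We write $\mathcal F_t$ for the history up to and including $a_t$, and $\Delta X_t=X_{t+1}-X_t$.

## 5 Theoretical Results

### 5.1 Bounds on growth

The letter $K$ denotes a constant that may change from line to line. Put $\kappa=(1-\gamma)(1-\gamma\lambda)$. For a fixed vector $e$, let $Z_t=e\cdot z_t$ and $\Phi_t(e)=\frac\gamma2(Z_t^2-\lambda Z_{t-1}^2)$. Substituting $e\cdot\phi_t=Z_t-\gamma\lambda Z_{t-1}$ and using $2xy\le x^2+y^2$ gives

$$(\gamma e\cdot\phi_{t+1}-e\cdot\phi_t)Z_t\le-\kappa Z_t^2+\Phi_{t+1}(e)-\Phi_t(e). \tag{3}$$

**Lemma 1.** *For arbitrary sequences with $\|\phi_t\|\le\sqrt n$ and $|r_t|\le\bar r$, the iteration (2) satisfies*

$$\|\theta_t\|^2\le K_0^2(\|\theta_0\|^2+\bar r^2\tau_t).$$

*The constant $K_0$ depends only on $n,\gamma,\lambda$ and an upper bound on $|\alpha|$.*

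*Proof.* Let $X_t=\|\theta_t\|^2-2\alpha_t\Phi_t(\theta_t)$. Expand $\|\theta_{t+1}\|^2$, apply (3) with $e=\theta_t$, and use $2rZ-2\kappa Z^2\le\bar r^2/(2\kappa)$. Since the traces are bounded,

$$\Delta X_t\le K\alpha_t\bar r^2+K(\alpha_t^2+\alpha_t-\alpha_{t+1})\|\theta_t\|^2 .$$

After a bounded number of steps, $X_t$ is within a factor two of $\|\theta_t\|^2$. The coefficients of $\|\theta_t\|^2$ are summable, so the discrete Gronwall inequality applies. Each initial step satisfies $\|\theta_{t+1}\|^2\le K\|\theta_t\|^2+K\alpha_t\bar r^2$. ∎

**Definition 2 (negligible terms).** *Fix a stopping time $T$. A random sequence $\xi_t$ is moderate if $E[\xi_{t+j}^2;\,t<T]$ is bounded uniformly in $t$ and in the learning rates considered, for each of the finitely many shifts $j$ used below. A sequence $N_t$ is negligible if*

$$N^*:=\sup_{t\le T}\Big|\sum_{i<t}N_i\Big|$$

*has expectation $O(|\alpha|)$. We write $A_t\lesssim A'_t$ if $A_t\le A'_t+N_t$ for all $t<T$, with $N$ negligible.*

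**Lemma 3.**

*(a) If $\xi$ is moderate, then $\alpha_{t-1}^2\xi_t$ and $\alpha_t\Delta\xi_t$ are negligible, where $\alpha_{-1}=\alpha_0$. So is $\alpha_t(\xi_t-E[\xi_t|\mathcal F_{t-i}])$ if $\xi_t$ is $\mathcal F_{t+j}$-measurable, for fixed $i,j\ge0$.*

*(b) If $\Delta X_t\lesssim K\alpha_t\mathbf 1\{X_t<A\}$, then $X_t\le\max(X_0,A)+K\alpha_0+2N^*$ for $t\le T$.*

*(c) Let $e_t$ be adapted, with $\|e_t\|^2$ and $\|\Delta e_t\|^2/\alpha_t^2$ moderate, and put $Z_t=e_t\cdot z_t$. Then*

$$\alpha_t(\gamma e_t\cdot\phi_{t+1}-e_t\cdot\phi_t)Z_t\lesssim-\kappa\alpha_tZ_t^2 .$$

*If, moreover, $e_t$ lies in a fixed subspace whose vectors satisfy*

$$\sum_{j=1}^JE[(e\cdot\phi_{t+j})^2\mid\mathcal F_t]\ge\|e\|^2/K, \tag{4}$$

*then $\alpha_t\|e_t\|^2\lesssim4JK\alpha_tZ_t^2$.*

*Proof.* (a) The first sequence has expected absolute sum $O(|\alpha|^2)$. For the second, sum by parts. Use $\sum(\alpha_t-\alpha_{t+1})\le|\alpha|$, and bound the boundary terms by $\alpha_0|\xi_0|+(\sum_{t<T}\alpha_t^2\xi_{t+1}^2)^{1/2}$. For the third, use the second to shift the index of the centered variable by $i$. The stopped sum then splits into $i+j$ martingales, to which Doob's inequality applies.

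(b) Sum the increments from the last time at which $X<A$, or from time zero if there is none.

(c) Apply (3) with $e=e_t$. Replacing $\Phi_{t+1}(e_t)$ by $\Phi_{t+1}(e_{t+1})$ costs a negligible term, and the resulting difference is negligible by (a). For the last claim, remove the conditional expectation in (4) by (a). Then use $(e\cdot\phi_i)^2\le2(e\cdot z_i)^2+2(e\cdot z_{i-1})^2$ and shift the indices. ∎

**Proposition 4.** *Suppose that a contractive ESN is used on a continuing finite k-order MDP, and that all action probabilities are bounded below by a positive constant. Then $\sup_t\|\theta_t\|<\infty$ almost surely.*

*Proof.* The last k observation-action pairs follow a path in a finite directed graph. The conditional probability of each possible edge is bounded below, so the path almost surely enters a closed strongly connected component. Condition on the history at entry and restart the clock.

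By contraction, each left-infinite path in this component determines a limiting feature vector. Let $\Pi$ be the orthogonal projection onto their span. The actual path can be extended to the left inside the component. Hence $(\mathrm{Id}-\Pi)\phi_t$ and $(\mathrm{Id}-\Pi)z_t$ decay geometrically. By Lemma 1, $(\mathrm{Id}-\Pi)\theta_t$ is bounded, and we absorb its contribution to $\delta_t$ into the reward.

Choose finitely many left-infinite paths whose features form a basis of the range of $\Pi$. Sufficiently long suffixes reproduce these features as accurately as desired, from any reservoir state. From any vertex, each suffix can be reached and traversed within $J$ steps, with probability bounded below. Thus (4) holds on the range of $\Pi$.

Take $T=\infty$, $X_t=\log(1+\|\Pi\theta_t\|^2)$ and $e_t=\exp(-X_t/2)\,\Pi\theta_t$. Concavity of the logarithm and Lemma 3(c) give

$$\Delta X_t\lesssim\alpha_t\big(K\exp(-X_t/2)-\|e_t\|^2/K\big).$$

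The right side is negative for large $X_t$. Lemma 3(b) finishes the proof. ∎

### 5.2 Divergence with a fixed exploration rate

Fix $\varepsilon\in(0,1)$ and put $p=1-\varepsilon$. The example has parameters $B\ge1$, $0<f\le1/4$ and $\nu>0$.

**Definition 5 (the eight-state example).** *The states are $\{\pm1\}^3$, the actions are $\pm1$, and $x_0=(1,1,1)$. With $s_t=x_t^{(1)}$, the transitions and rewards are*

$$x_{t+1}=s_{t+1}(1,\ a_ts_t,\ a_t),\qquad r_{t+1}=B(a_t-ps_t)+a_ts_t-\gamma p,$$

*where $s_{t+1}$ is a fresh fair sign. Put $\omega=\sigma'(6)$ and $\mu=\omega+(1-\omega)(\varepsilon+pf)/2<1$. The ESN has initial state $u_{-1}=(\nu,0,0,0,0)$ and matrices*

$$G=3\begin{pmatrix}0&0&0\\1&1&0\\-1&-1&0\\1&0&0\\0&0&1\end{pmatrix},\qquad F=\begin{pmatrix}1\\ \nu\\ \nu\\0\\0\end{pmatrix}\begin{pmatrix}1+2\mu\nu^2&-\nu&-\nu&0&0\end{pmatrix}.$$

The reward is a function of $x_{t+1}$, as in [1]. Let $y_t$ be the first coordinate of $Fu_{t-1}$, and let $\Gamma_t=3(x_t^{(1)}+x_t^{(2)})$. The first three neurons are then $\sigma(y_t)$ and $\sigma(\nu y_t\pm\Gamma_t)$. The number $y_t$ is the echo. Choosing $a_t\ne s_t$ makes $\Gamma_{t+1}=0$, which unsaturates neurons 2 and 3 and lets them damp it.

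**Lemma 6.** *For small ν, this ESN is 1-step unambiguous and has spectral radius below one. Its norm tends to one as $\nu\to0$. Moreover, $0<y_t\le3\nu$, the variable $y_{t+2}$ is $\mathcal F_t$-measurable, and*

$$y_{t+1}/y_t=1+2\nu^2(\mu-\sigma'(\Gamma_t))-\vartheta_ty_t^2,\qquad \tfrac14\le\vartheta_t\le\tfrac12 . \tag{5}$$

*Proof.* Neurons 4 and 5 reveal $x^{(1)}$ and $x^{(3)}$. Neurons 2 and 3 agree exactly when $x^{(2)}=-x^{(1)}$. The nonzero eigenvalue of $F$ is $1-2\nu^2(1-\mu)$, and $\|F\|$ is the product of the norms of its two factors. Finally,

$$y_{t+1}=(1+2\mu\nu^2)\sigma(y_t)-\nu\big[\sigma(\Gamma_t+\nu y_t)-\sigma(\Gamma_t-\nu y_t)\big].$$

This depends on $\Gamma_t$ only through $|\Gamma_t|$, which is $\mathcal F_{t-1}$-measurable. Taylor expansion gives (5) for $0<y_t\le3\nu$. This interval is invariant, because $y(1+2\nu^2-y^2/4)$ increases on it and is below $3\nu$ at its right end. ∎

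We change orthonormal coordinates by taking normalized sums and differences of the two rows of $H$, and of neurons 2 and 3. This gives

$$\phi_t=(a_ts_t\psi_t,\ s_t\psi_t,\ a_tv_t,\ \chi_t),\qquad \chi_t=(v_t,\ v'_t,\ a_tv'_t),$$

where $v_t=\sigma(y_t)/\sqrt2$, $v'_t=(u_t^{(2)}+u_t^{(3)})/2\in(0,\nu y_t]$, and

$$\psi_t=\big(s_t(u_t^{(2)}-u_t^{(3)})/2,\ \ \sigma(3)/\sqrt2,\ \ a_{t-1}\sigma(3)/\sqrt2\big).$$

We use the convention $a_{-1}=s_{-1}=1$. The first entry of $\psi_t$ is zero if $a_{t-1}\ne s_{t-1}$. Otherwise it equals $[\sigma(6+\nu y_t)+\sigma(6-\nu y_t)]/2\in[0.9,1]$. Thus $\psi_t,v_t,v'_t$ are $\mathcal F_{t-1}$-measurable, and $\|\psi_t\|\le\sqrt2$.

Write $\theta=(b^*+b,\ c,\ g,\ h)$ with $b^*=(0,\sqrt2/\sigma(3),0)$. Then

$$Q=as(1+b\cdot\psi)+s\,c\cdot\psi+agv+h\cdot\chi . \tag{6}$$

Our open set of initial weights is

$$\|b\|<\tfrac18,\qquad\|c\|<1,\qquad\|h\|<1,\qquad2<\nu^2g<3 .$$

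For parameters $1\le M\le B$ and $0<\eta\le1/4$, let $T$ be the first time at which one of the following fails:

$$\|b_t\|\le\tfrac14,\qquad\|c_t\|\le M,\qquad\|h_t\|\le\eta g_t,\qquad g_t\ge\nu^{-2}. \tag{7}$$

In the rest of this subsection, **$K$ depends only on $\varepsilon,\gamma,\lambda$**. We take ν sufficiently small given $M,\eta,B,f$, and then $|\alpha|$ sufficiently small. The constants in negligible terms may depend on $M,\eta,B,f,\nu$.

Put $W_t=g_ty_{t+2}$ and $U_t=\min(1,W_t)$. Let $I_t=0$ if the greedy action at time $t+1$ equals $s_{t+1}$ for both values of that sign, and let $I_t=1$ otherwise. All three variables are $\mathcal F_t$-measurable.

For $t<T$, the number $1+b_t\cdot\psi_{t+1}$ lies in $[0.6,1.4]$. By (6), the greedy action is therefore independent of $s_{t+1}$ when $I_t=1$. The remaining coefficient of $a$ in (6) is $(1+O(\nu))W_t/\sqrt2$. Consequently,

$$W_t\le\tfrac12\ \Rightarrow\ I_t=0,\qquad W_t\ge3\ \Rightarrow\ I_t=1 . \tag{8}$$

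The next lemma says that the policy keeps the product of weight and echo at constant order.

**Lemma 7.** *The sequences $W_t^4$ and $W_t^{-4}$ are moderate, and*

$$\alpha_tI_t(1+W_t^2)\lesssim Kf\alpha_tU_t,\qquad \alpha_t(W_t+W_t^2)\lesssim K\alpha_tU_t,\qquad f\alpha_t\lesssim K\alpha_tU_t .$$

*Proof.* By (5), consecutive echoes have ratio $1+O(\nu^2)$. The traces in the $g$ and $h$ blocks thus have norm at most $Ky_t$. For $t<T$ we have $|\delta_t|\le K(B+W_t)$. Hence $g_{t+1}/g_t=1+O(B\alpha_t)$, which we may take to be $1+O(\nu^4)$. These bounds persist, with larger constants, for any bounded number of steps after $T$.

We have $P(a_{t+1}\ne s_{t+1}|\mathcal F_t)=(\varepsilon+pI_t)/2$. With $D=(1-\omega)p\nu^2$, it follows that

$$2\nu^2E[\mu-\sigma'(\Gamma_{t+2})\mid\mathcal F_t]=D(f-I_t).$$

For $1\le j\le8$ and $t<T$, equation (5) now gives

$$E[W_{t+1}^j|\mathcal F_t]\le W_t^j\big(1+jD(2f-I_t)\big). \tag{9}$$

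If $W_t\le1/2$, then $I_t=0$ and $y_{t+2}\le\nu^2$. In that case, (5) also gives

$$E[W_{t+1}^{-j}|\mathcal F_t]\le W_t^{-j}(1-Df/2). \tag{10}$$

By (8)–(10), both $W^8$ and $W^{-8}$ contract in conditional mean outside a bounded set. Their stopped expectations are therefore bounded, which proves the first claim.

Lemma 3(a) and (9) give $\alpha_tI_tW_t^j\lesssim2f\alpha_tW_t^j$ for $j=1,2$. By (8), $W_t^j\le I_tW_t^j+9U_t$ and $I_t\le2I_tW_t$. Since $f\le1/4$, we obtain $\alpha_tI_tW_t^j\lesssim36f\alpha_tU_t$. The first two inequalities follow.

Finally, (5) and (10) imply

$$E[\Delta(W_t^{-1})|\mathcal F_t]\le-Df+K\nu^2\mathbf 1\{W_t>1/2\}.$$

The indicator is at most $2U_t$, so Lemma 3(a) gives the third inequality. ∎

**Lemma 8.** *The four blocks satisfy*

$$\begin{aligned}
\Delta(g_t^2)&\gtrsim\alpha_tU_t\,(B/K-KBf-KM),\\
\Delta\|h_t\|^2&\lesssim K\eta\,\alpha_tU_t\,(B\nu+Bf+M),\\
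\Delta\|c_t\|^2&\lesssim\alpha_t\,(K+KBMf-\|c_t\|^2/K),\\
\Delta\|b_t\|^2&\lesssim\alpha_t\,(K\eta+KBf-\|b_t\|^2/K).
\end{aligned}$$

*Proof.* Regard each block $e\in\{b,c,g,h\}$ as a vector padded with zeros, and put

$$Z_t^e=e_t\cdot z_t,\qquad d_t^e=\gamma e_t\cdot\phi_{t+1}-e_t\cdot\phi_t,\qquad \zeta_t=a_t-ps_t .$$

Up to a negligible term, $\Delta\|e_t\|^2=2\alpha_t\delta_tZ_t^e$, where

$$\delta_t=B\zeta_t+\gamma(a_{t+1}s_{t+1}-p)+d_t^b+d_t^c+d_t^g+d_t^h . \tag{11}$$

For $t<T$,

$$|Z_t^b|\le K,\qquad|Z_t^c|\le KM,\qquad|Z_t^g|\le KW_t,\qquad|Z_t^h|\le K\eta W_t .$$

By Lemmas 3(a) and 7, we may shift time indices and take conditional expectations in these products. We may also replace $\theta_t$ by $\theta_{t-1}$, and we do so before conditioning on $\mathcal F_{t-1}$.

Given $\mathcal F_{t-1}$ with $I_{t-1}=0$, the pair $(s_t,a_t)$ has the same law as $(-s_t,-a_t)$, and $E[a_ts_t]=p$. Therefore

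$$E[\zeta_t]=E[\zeta_ts_t]=E[\zeta_ta_ts_t]=0,\qquad E[\zeta_ta_t]=1-p^2 .$$

On this event, the conditional mean of $\zeta_tZ_t^e$ is zero for $e=b,c$. It is at least $W_{t-1}/K$ for $e=g$, and at most $K\nu\eta W_{t-1}$ in absolute value for $e=h$. When $I_{t-1}=1$, we use the bounds on $|Z_t^e|$.

*Blocks g and h.* All terms of (11) other than $B\zeta_t$ total at most $K(M+W_t)$ in absolute value. Hence

$$\begin{aligned}
\Delta(g_t^2)&\gtrsim\alpha_tW_t\big(B/K-KBI_t-K(M+W_t)\big),\\
\Delta\|h_t\|^2&\lesssim K\eta\alpha_tW_t\big(B\nu+BI_t+M+W_t\big).
\end{aligned}$$

Lemma 7 gives the first two claims.

*Excitation of blocks b and c.* Given $\mathcal F_t$, each value of $(a_{t+1}s_{t+1},a_{t+1})$ has probability at least $\varepsilon/4$. The formula for $\psi$ then gives $E[(e\cdot\psi_{t+2})^2|\mathcal F_t]\ge\|e\|^2/K$ for $e\in\mathbb R^3$. Both blocks thus satisfy (4) with $J=2$.

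*Block c.* Treat $d_t^c$ by Lemma 3(c), and $B\zeta_t$ as above. The other terms of (11) are bounded by $K(1+W_t)$. Thus

$$\Delta\|c_t\|^2\lesssim\alpha_t\big(-2\kappa(Z_t^c)^2+K(1+W_t)|Z_t^c|+KBMI_t\big).$$

The middle term is at most $\kappa(Z_t^c)^2+K(1+W_t^2)$. Apply Lemmas 3(c) and 7.

*Block b.* The expression $B\zeta_t-s_tc\cdot\psi_t-a_tgv_t$ is odd under the joint sign change, while $Z_t^b$ is even. Their product has conditional mean zero when $I_{t-1}=0$. Similarly,

$$\gamma\big(a_{t+1}s_{t+1}-p+s_{t+1}c_t\cdot\psi_{t+1}+a_{t+1}g_tv_{t+1}\big)$$

has mean zero given $\mathcal F_t$ when $I_t=0$. Only $d_t^b$ and $d_t^h$ remain in (11), and $|d_t^h|\le K\eta W_t$. Therefore

$$\Delta\|b_t\|^2\lesssim\alpha_t\big(-2\kappa(Z_t^b)^2+K\eta W_t+K(B+W_t)I_t\big).$$

Lemmas 3(c) and 7 again finish the proof. ∎

We can now prove the first main result.

**Theorem 9.** *Let $\varepsilon\in(0,1)$, $\gamma\in[0,1)$, $\lambda\in[0,1]$ and $\iota>0$. There are a first-order MDP with eight states and actions $\pm1$, a 1-step unambiguous five-neuron ESN with spectral radius below one and $\|F\|<1+\iota$, and a nonempty open set of initial weights, with the following property.*

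*From any of these weights, with probability $1-O(|\alpha|)$, ε-greedy SARSA(λ) satisfies*

$$a\,Q_t(u,a)=\Theta(\sqrt{\tau_t})\qquad(t\to\infty)$$

*for every reachable reservoir state $u$ and both actions $a$. The constants in $\Theta$ may depend on $u$.*

*Proof.* Let $K\ge1$ be a constant valid in Lemmas 7 and 8. Choose

$$M=4K,\qquad\eta=\frac1{128K^2},\qquad B=\frac{8K^2M}{\eta},\qquad f=\frac{\eta}{BM}.$$

Then take $\nu\le1/B$ small enough for the lemmas, for $\|F\|<1+\iota$, and for $\|h_0\|^2-\eta^2g_0^2\le-1$.

In Lemma 8, the bound for $\Delta\|b_t\|^2$ is nonpositive when $\|b_t\|\ge1/8$. The bound for $\Delta\|c_t\|^2$ is nonpositive when $\|c_t\|\ge M/2$. Furthermore,

$$\Delta(\|h_t\|^2-\eta^2g_t^2)\lesssim0,\qquad \Delta(g_t^2)\gtrsim\frac{6KM}{\eta}\alpha_tU_t\gtrsim\frac{6Mf}{\eta}\alpha_t .$$

By Markov's inequality, with probability $1-O(|\alpha|)$ the negligible terms in these four estimates all have $N^*\le1/100$. On this event, summation and Lemma 3(b) show that (7) holds at every finite $t\le T$. Thus $T=\infty$, and

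$$g_t^2\ge g_0^2+(6Mf/\eta)\tau_t-1/100 .$$

Every reachable state has $v>0$ and $|h_t\cdot\chi|\le g_tv/2$. Equation (6) gives the lower bound, and Lemma 1 gives the upper bound. ∎

**Note.** The decision process induced by this ESN is a well-defined MDP with countably many reachable states. The step of [1] that fails is the extension of the finite-state boundedness result to infinite state spaces. The example relies on an exact symmetry between neurons 2 and 3. The next one needs no tuning of the reservoir.

### 5.3 Divergence for typical contractive reservoirs

Symbols from Section 5.2 are now reused. Let the ESN be contractive, and choose observations $x$ and $x^\circ\ne\pm x$. Let $u^*$ be the fixed point of (1) under the constant input $x$. The fixed point for $-x$ is then $-u^*$. For a sign $s$, define

$$u^0=\sigma(Gx^\circ),\qquad u^{\ell+1}=\sigma(Fu^\ell+sGx).$$

We suppress the dependence on $s$ and call $\ell$ the lag.

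**Definition 10 (one-sided echo).** *The pair $(x^\circ,x)$ has a one-sided echo if $u^*\ne0$ and there are a unit vector $e\perp u^*$ and constants $0<\rho_0\le\rho_1<1$ such that, for both signs $s$ and all large $\ell$,*

$$v_\ell:=e\cdot u^\ell>0,\qquad\rho_0\le v_{\ell+1}/v_\ell\le\rho_1,\qquad\|u^\ell-su^*-v_\ell e\|\le v_\ell/8 .$$

**Lemma 11.** *Let the entries of $G$ be independent and uniform on $\{0,\pm C\}$, with $C>\sqrt n$. Independently, let each entry of $F'$ be uniform on $[-1,1]$ with probability $d/n$, and zero otherwise. Obtain $F$ by rescaling $F'$ to a fixed norm in $(0,1)$. If*

$$n\to\infty,\qquad m<n,\qquad d\to\infty,\qquad d^2/m\to0,$$

*then, with probability tending to one, some pair of observations has a one-sided echo.*

*Proof. Choice of x.* Condition on the diagonal of $F'$ and on the parity of the number of nonzero entries in each row of $G$. Each parity has probability at least $1/3$. With probability tending to one, the diagonal has at most $2d$ nonzero entries, and some neuron $i$ has $F'_{ii}\ge1/2$ and even parity. Choose $x$, using only the row $G_i$, so that $G_ix=0$.

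Let $Z=\{j\ne i:G_jx=0\}$ and $S=\{j:G_jx\ne0\}$. Each $j\ne i$ belongs to $Z$ independently, with probability at most $p=K/\sqrt m$, and $dp\to0$. Put $J=\lceil\ln n\rceil$. In the directed graph of $F$, the following expected counts tend to zero:

- edges between $i$ and $Z$, and loops in $Z$: at most $4dp$;
- longer cycles in $Z$: at most $\sum_{l\ge2}(dp)^l$;
- paths with $J$ edges in $Z$: at most $n(dp)^J$.

We may thus assume that none occur, and that $|S|\ge n/2$. Binomial tail bounds also let us assume that row $i$ of $F$ has at most $2d$ nonzero entries, and that every row has at most $2\sqrt n$. Every row then has $\ell^1$-norm at most $2n^{1/4}$.

*Choice of $x^\circ$.* Let $N\ni i$ be the support of row $F_i$. Take $x^\circ$ to be the coordinatewise sign of $\sum_{j\in N}\operatorname{sign}(F_{ij})G_j$, with $\operatorname{sign}0=1$.

Without the parity conditioning, for $j\in N$ the variables $\operatorname{sign}(F_{ij})G_{jl}x^\circ_l/C$ are independent over $l$. By symmetry, their mean is $1/|N|$ times the expected absolute value of a sum of $|N|$ uniform variables on $\{0,\pm1\}$. This is at least $1/(K\sqrt d)$. By Hoeffding's inequality,

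$$\operatorname{sign}(F_{ij})\,G_jx^\circ\ge C\quad\text{for all }j\in N, \tag{12}$$

except with probability $2d\exp(-m/(Kd))$. The conditioning multiplies this bound by at most $3^{2d}$, and the product still tends to zero.

*The dynamics.* Put $\omega=\exp(-\sqrt n)$, $\rho=\exp(-n^{1/3})$ and $\xi=\exp(-4n^{1/4})$, and take $n$ large. The deviations $\bar u^\ell=u^\ell-su^*$ satisfy

$$\bar u^{\ell+1}=\Lambda_\ell F\bar u^\ell,$$

where $\Lambda_\ell$ is a diagonal matrix of intermediate values of $\sigma'$. Its entries are at most $\omega$ on $S$, and its entry at $i$ is at least $\xi$. Likewise, $1-|u_i^*|\ge\xi$. Since $F_{ii}\ge\|F\|/(2n)$, we have $2\rho\le(\Lambda_\ell)_{ii}F_{ii}\le\|F\|$.

Let $p_\ell=\bar u_i^\ell$ for $\ell\ge1$, and set $p_0=1$. By (12), $F_iu^0\ge(1-\omega)\|F_i\|_1$, whereas $sF_iu^*\le\|F_i\|_1-F_{ii}\xi$. Hence, for both signs,

$$p_1\ge\xi(F_{ii}\xi-2n^{1/4}\omega)\ge\rho .$$

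The norms $\|\bar u^\ell\|$ do not increase, and $\|\bar u_S^\ell\|\le\omega\|\bar u^{\ell-1}\|$. Neuron $i$ receives nothing from $Z$, so

$$|p_{\ell+1}-(\Lambda_\ell)_{ii}F_{ii}p_\ell|\le\omega\|\bar u^{\ell-1}\|\qquad(\ell\ge1). \tag{13}$$

The set $Z$ receives nothing from $i$ and contains no walk of length $J$. Unrolling its recursion $J$ times gives

$$\|\bar u^\ell-p_\ell\mathbf e_i\|\le(J+1)\,\omega\,\|\bar u^{\ell-J-1}\|\qquad(\ell\ge J+1), \tag{14}$$

where $\mathbf e_i$ is the $i$th coordinate vector.

Let $A=2\sqrt n\,\rho^{-J-1}$, and note that $J\omega A^2\to0$. We show by induction that $p_\ell\ge\rho p_{\ell-1}$ for $\ell\ge1$ and $\|\bar u^\ell\|\le Ap_\ell$ for $\ell\ge0$. These hold through lag one. If they hold through lag $\ell$, then (13) gives

$$\rho\le p_{\ell+1}/p_\ell\le\|F\|+o(1).$$

For $\ell+1\le J+1$, the norm bound follows from $\|\bar u^{\ell+1}\|\le2\sqrt n$. For larger lags, (14) gives $\|\bar u^{\ell+1}-p_{\ell+1}\mathbf e_i\|=o(1)\,p_{\ell+1}$, uniformly in $\ell$. This completes the induction.

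Finally, $\|u^*\|^2\ge n/3$. The normalized projection $e$ of $\mathbf e_i$ onto $(u^*)^\perp$ therefore satisfies $\|e-\mathbf e_i\|=o(1)$. Definition 10 holds with $\rho_0=\rho/2$ and $\rho_1=(1+\|F\|)/2$. ∎

**Definition 12 (the door task).** *Each episode shows $x^\circ$ and then repeats $sx$, where $s$ is a fair sign drawn for that episode. Waiting gives reward zero. Opening the door is available once the last k observations coincide, that is, at lags $\ell\ge k$. It ends the episode with reward $-B$.*

Assume that $(x^\circ,x)$ has a one-sided echo, and that $|\alpha|\le1$. Write

$$H_{\rm wait}=w,\qquad H_{\rm open}=b\,u^*/\|u^*\|^2+(1-g)e+h,\qquad h\perp u^*,e .$$

Zero weights correspond to $g=1$ and $b=0$, $h=0$, $w=0$. Consider an episode that starts with

$$|b|\le M,\qquad g\ge\tfrac12,\qquad\|h\|\le g,\qquad\|w\|\le1/(K_0\sqrt n). \tag{15}$$

The row $H_{\rm open}$ changes only at the end of the episode. Until opening is chosen, Lemma 1 applies to $w$ with $\bar r=0$. The value of waiting therefore lies in $[-1,1]$ at every choice.

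Let $Q_\ell=H_{\rm open}u^\ell$ and $V_\ell=gv_\ell$. For $k$ sufficiently large given $M$, Definition 10 yields

$$|Q_\ell-bs+V_\ell|\le V_\ell/8+1\qquad(\ell\ge k). \tag{16}$$

Let $L$ be the lag at which the softmax agent opens the door, and put $Q=Q_L$ and $V=V_L$. Expectations below are conditional on the preceding episodes.

**Lemma 13.** *Under (15) and (16), the following hold.*

*(a) Every moment of $V$ is bounded, and $EV^2\le K_M\,EV$, with constants independent of $B$ and $k$. Also, $EV\ge c_{M,k}>0$.*

*(b) For every $j$, $EL^j\le K_{M,k,j}\log^j(2+g)$.*

*(c) If $|b|\ge2$, then $\operatorname{sign}(b)\,E[sQ]\ge|b|/2-K_1$, where $K_1$ depends only on $\rho_1$.*

*Proof.* Condition on $s$. The softmax rule gives

$$P(L=\ell)\le\exp(Q_\ell+1)\le\exp(M+2-7V_\ell/8).$$

Since $V_\ell$ decreases at least geometrically, this bounds every moment of $V$.

Once $V_\ell\le1$, each opportunity to open is taken with probability at least $c_M=1/(1+\exp(M+4))$. This proves (b).

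If $V_k\le1$, then $V^2\le V$ and $EV\ge c_Mv_k/2$. Otherwise, the first later lag with $V_\ell\le1$ has $V_\ell\ge\rho_0$, so $EV\ge c_M\rho_0$. This proves (a).

For (c), suppose that $b\ge2$; the other case is symmetric. If $s=-1$, then $sQ\ge b-1$ by (16). If $s=1$, each lag with $Q_\ell<0$ contributes at most

$$|Q_\ell|\exp(1-|Q_\ell|)\le2\exp(-|Q_\ell|/2)$$

to the expected negative part of $Q$. By (16), such a lag has $V_\ell\ge b/3$. The number of lags with $b/3\le V_\ell\le4b$ is bounded in terms of $\rho_1$. For $V_\ell>4b$ we have $Q_\ell\le-V_\ell/2$, so these contributions also have a sum bounded in terms of $\rho_1$. Averaging over $s$ proves (c). ∎

These lemmas lead to the second main result.

**Theorem 14.** *Suppose that a contractive ESN has a one-sided echo, as the random ESN of Lemma 11 does with probability tending to one. For every $\gamma\in[0,1)$ and $\lambda\in[0,1]$, there are $B$ and $k$ with the following property.*

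*Run softmax SARSA(λ) on the door task from zero weights, with $\alpha_t=(t+t_0)^{-\beta}$ and $\beta\in(1/2,1]$. With probability tending to one as $t_0\to\infty$, every reservoir state $u$ at which the door is available satisfies*

$$Q_t(u,\mathrm{open})\le-c_u\sqrt{\tau_t/\log\tau_t}$$

*for all large $t$, where $c_u>0$.*

*Proof.* Take $M=4K_1+4$. We choose $B$ large given $M$, and then $k$ large. The symbol $o_k(1)$ denotes a quantity that tends to zero as $k\to\infty$, uniformly under (15).

Consider an episode satisfying (15), and let $\alpha$ be the learning rate at its start. We first compute increments to first order, with the weights and the learning rate frozen during the episode.

*The weight g.* The increment of $g^2$ is $2\alpha(B+Q)V$, and $|Q|\le M+1+2V$. For large $B$, Lemma 13(a) gives

$$E[(B+Q)V]\ge\tfrac B2\,EV,\qquad E[|B+Q|V]\le2B\,EV .$$

The mean increment of $g^2$ is thus at least $\alpha B\,EV\ge\alpha Bc_{M,k}$.

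*The vector h.* The increment of $\|h\|^2$ is $-2\alpha(B+Q)\,h\cdot u^L$, and $|h\cdot u^L|\le V/8$. Its mean is at most $\alpha B\,EV/2$. Hence $\|h\|^2-g^2$ has a nonpositive mean increment.

*The weight b.* The increment of $b^2$ is $-2\alpha b(B+Q)\,u^*\cdot u^L$. Since $Es=0$, its mean is

$$-2\alpha b\,\big(\|u^*\|^2E[sQ]+o_k(1)\big).$$

By Lemma 13(c), this is negative for $|b|\ge M/2$ and large $k$.

*The vector w.* Put $q_\ell=w\cdot u^\ell$ for $\ell<L$, and $q_\ell=0$ for $\ell\ge L$. Let $Z_\ell=\sum_{j\le\ell}(\gamma\lambda)^{\ell-j}q_j$ and $S=\sum_\ell q_\ell^2$. The increment of $\|w\|^2$ is $2\alpha$ times

$$\sum_{\ell\ge0}(\gamma q_{\ell+1}-q_\ell)Z_\ell+\gamma QZ_{L-1}-(B+Q)Z_L\ \le\ -\frac\kappa4S+(B+2|Q|)\,|Z_{L-1}| .$$

Here we summed (3) and used $S\le4\sum_\ell Z_\ell^2$.

For $k/2\le\ell<L$ we have $q_\ell=s\,w\cdot u^*+o_k(1)$. Since $L\ge k$, it follows that

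$$|Z_{L-1}|\le K\sqrt{S/k}+o_k(1).$$

By Young's inequality and Lemma 13(a), the mean increment of $\|w\|^2$ is at most $\alpha(-\frac\kappa4ES+o_k(1))$.

The vector $w$ starts at zero and stays in the span of the states $u^\ell$ of both signs. Finitely many of them already span this space, and for large $k$ they all have lag below $k$. Hence $ES\ge c\|w\|^2$, with $c>0$ independent of $k$. For large $k$, the mean increment is therefore negative whenever $\|w\|$ exceeds half its bound in (15).

*The errors.* Stop at the first episode that starts outside (15). Each first-order increment is bounded by $\alpha$ times a fixed polynomial in $L$ and $V$. Within an episode, the learning rate changes by at most $L\alpha^2$, and the weights change by $O(\alpha(L+V))$. So each true increment differs from its first-order value by at most $\alpha^2$ times such a polynomial.

Lemma 1 gives $g=O(1+\sqrt{\tau_t})$. By Lemma 13, the expected sum of the absolute errors and the sum of the variances of the centered first-order increments are both at most

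$$K\sum_t\alpha_t^2\log^K(2+t).$$

This tends to zero as $t_0\to\infty$. By the inequalities of Markov and Doob, all partial sums of the true increments are uniformly close to those of the conditional means, with probability tending to one. The argument of Lemma 3(b) then shows that (15) is never violated. If $t_j$ is the starting time of episode $j$, we also obtain

$$g_{t_i}^2\ge\tfrac12+Bc_{M,k}\sum_{j<i}\alpha_{t_j}.$$

*The rate.* Apply the same martingale estimate to $\alpha_{t_j}(L_j+1)$, where $L_j$ is the opening lag of episode $j$. By Lemma 13(b), with probability tending to one, all $i$ satisfy

$$\tau_{t_{i+1}}\le1+K\log(2+\tau_{t_i})\sum_{j\le i}\alpha_{t_j}.$$

Thus $g_t^2\ge\tau_t/(K\log\tau_t)$ for large $t$. Inequality (16) completes the proof. ∎

**Note.** The true value of opening is always $-B$. The divergence is not caused by ambiguous states. If the ESN is 1-step unambiguous, its state determines the whole history of the episode: a repeated state would make the echo eventually periodic, whereas $v_\ell$ eventually decreases strictly.

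## 6 A Worked Example

The second mechanism is already present with three neurons. Take

$$G=2\begin{pmatrix}1&-1\\1&0\\0&1\end{pmatrix},\qquad F=\operatorname{diag}(\tfrac12,0,0),\qquad x^\circ=(1,-1),\qquad x=(1,1).$$

For $\ell\ge1$ the state is $(v_\ell,\ s\sigma(2),\ s\sigma(2))$, where $v_0=\sigma(4)$ and $v_{\ell+1}=\sigma(v_\ell/2)$. This is a one-sided echo with $e=(1,0,0)$. For this network, the restriction on the available actions can be removed.

**Corollary 15.** *Allow the door to be opened at every lag, so that the task is a first-order MDP with three observations. For the network above, any $\gamma\in[0,1)$, $\lambda\in[0,1]$ and $\beta\in(1/2,1)$, and suitable $B$ and $t_0$, softmax SARSA(λ) diverges from zero weights with positive probability.*

*Proof.* Run the restricted task, and consider the event constructed in the proof of Theorem 14. All updates of $H_{\rm open}$ lie in the span of $e$ and $u^*$, so $h=0$.

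At a time $t$ with lag below $k$, an unrestricted agent with the same history would open with some probability $\pi_t<1$. For large $t$,

$$\pi_t\le\exp\big(M+1-(g_t-1)v_k\big).$$

Since $\beta<1$, the weight $g_t$ grows at least as a positive power of $t$. Hence $\prod(1-\pi_t)>0$, where the product runs over these times.

On trajectories without an early opening, this product is the density of the unrestricted law with respect to the restricted one. The divergence event therefore also has positive probability in the unrestricted task. ∎

## 7 Conclusions

An unambiguous reservoir makes the agent's state Markov, but it does not make learning stable. In continuing tasks with an exploration floor, $\|F\|<1$ guarantees bounded weights. No larger bound on the norm does so, even together with spectral radius below one, and the worst growth has order exactly $\sqrt{\tau_t}$. Under softmax exploration, typical large sparse contractive reservoirs with enough inputs admit divergent episodic tasks.

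We have not determined whether ε-greedy divergence occurs for an open set of non-contractive reservoirs, or whether the softmax result holds for typical reservoirs with a fixed number of inputs.

## References

[1] Szita, I., Gyenes, V., Lőrincz, A.: Reinforcement learning with echo state networks. In: ICANN 2006, Part I, LNCS 4131 (2006) 830–839

[2] Jaeger, H.: The "echo state" approach to analysing and training recurrent neural networks. GMD Report 148 (2001)

[3] Sutton, R.S., Barto, A.G.: Reinforcement Learning: An Introduction. MIT Press (1998)

[4] Gordon, G.J.: Reinforcement learning with function approximation converges to a region. In: Advances in Neural Information Processing Systems 13 (2001) 1040–1046

[5] Melo, F.S., Meyn, S.P., Ribeiro, M.I.: An analysis of reinforcement learning with function approximation. In: ICML (2008)

[6] Palmborg, L.: Convergence of SARSA with linear function approximation: The random horizon case. arXiv:2306.04548 (2023)

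[7] Zou, S., Xu, T., Liang, Y.: Finite-sample analysis for SARSA with linear function approximation. arXiv:1902.02234 (2019)

[8] Zhang, S., Tachet des Combes, R., Laroche, R.: On the convergence of SARSA with linear function approximation. In: ICML (2023)

[9] Hart, A.G., Olding, K.R., Cox, A.M.G., Isupova, O., Dawes, J.H.P.: Using echo state networks to approximate value functions for control. arXiv:2102.06258 (2021)

[10] Kara, A.D.: Reinforcement learning with function approximation for non-Markov processes. arXiv:2601.00151 (2026)

[11] Baird, L.C.: Residual algorithms: Reinforcement learning with function approximation. In: ICML (1995) 30–37

[12] Tsitsiklis, J.N., Van Roy, B.: An analysis of temporal-difference learning with function approximation. IEEE Trans. Automatic Control **42** (1997) 674–690

[13] Fairbank, M., Alonso, E.: The divergence of reinforcement learning algorithms with value-iteration and function approximation. arXiv:1107.4606 (2011)

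[14] Asadi, K., Littman, M.L.: An alternative softmax operator for reinforcement learning. In: ICML (2017)

[15] Sethares, W.A., Lawrence, D.A., Johnson, C.R., Bitmead, R.R.: Parameter drift in LMS adaptive filters. IEEE Trans. Acoustics, Speech, and Signal Processing **34** (1986) 868–879

[16] Tsakalis, K.S.: Bursting scenaria in adaptive algorithms: Performance limitations and some remedies. Kybernetika **33** (1997) 17–40

[17] Yildiz, I.B., Jaeger, H., Kiebel, S.J.: Re-visiting the echo state property. Neural Networks **35** (2012) 1–9

[18] Schapire, R.E., Warmuth, M.K.: On the worst-case analysis of temporal-difference learning algorithms. Machine Learning **22** (1996) 95–121

[19] Benveniste, A., Métivier, M., Priouret, P.: Adaptive Algorithms and Stochastic Approximations. Springer (1990)
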